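\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Finite Termination of Line-Search Projected-Gradient Methods for Complementarity Constrained Least Squares Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Zhang and Zhong gave explicit finite-termination bounds for a projected-gradient method with face refinement for least squares over the complementarity set. We show that no computable bound exists once their structural hypotheses are relaxed and the stepsizes may exceed $1/L$. We treat three rules: Armijo backtracking, alternating Barzilai--Borwein steps with Armijo backtracking, and two alternating stepsizes arbitrarily close to $1/L$. For each rule we construct a fixed, well-conditioned, overdetermined instance on which termination in exact arithmetic is an undecidable property of the rational starting point. The instance has a unique, strictly complementary solution and a spurious stationary point. For the first and third rules, undecidability also holds on an instance with a degenerate solution and no spurious stationary point, when refinement is triggered by active-set stability alone. The threshold $1/L$ is sharp: for periodic rational stepsizes below $1/L$ and a bounded level set, termination is decidable.
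\end{abstract}

\section{Introduction}

For $P,Q\in\mathbb R^{m\times n}$, $c\in\mathbb R^m$ and $H:=[P,\ Q]$, consider
\begin{equation}\label{eq:model}
 \min_{y=(u,v)\in\mathcal C}\ \Phi(y):=\tfrac12\|Hy-c\|^2,
 \qquad
 \mathcal C:=\{(u,v):u\ge0,\ v\ge0,\ u\odot v=0\}.
\end{equation}
Let $\mathcal S$ be the set of zeros of $\Phi$ in $\mathcal C$, and let $L:=\|H\|^2$. With $P=A-B$ and $Q=-A-B$, the set $\mathcal S$ describes the solutions $x=u-v$ of the generalized absolute value equation $Ax-B|x|=c$. With $Q=-I$, it describes a linear complementarity problem.

Xiao, Zhang and Zhong \cite{XZZ} solve \eqref{eq:model} by projected-gradient steps, with occasional linear solves on the current face of $\mathcal C$. They bound the number of iterations needed to reach $\mathcal S$ exactly \cite[Theorem~6 and Corollary~6]{XZZ}. Besides solvability, a bounded level set and exact face solves, their bounds use three hypotheses.
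\begin{itemize}
\item[(H1)] Every projected stationary point belongs to $\mathcal S$.
\item[(H2)] Exactly one face meets $\mathcal S$, which forces strict complementarity. This is needed only when face solves are triggered by active-set stability alone.
\item[(H3)] The stepsizes lie in a finite subset of $(0,1/L)$.
\end{itemize}
Their implementation does not satisfy (H3), since it uses alternating Barzilai--Borwein steps with an Armijo line search. The restriction to steps below $1/L$ looks harmless, because it is used only to obtain sufficient decrease, and the line search also provides that.

We show that it is not harmless when (H1) or (H2) is absent. Below $1/L$, the active face still settles, and termination can be decided. With a line search, or with steps just above $1/L$, the method can run a universal Turing machine while decreasing $\Phi$ at every step.

\subsection{Related work}

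Finite identification of the active set by gradient projection is classical under nondegeneracy \cite{CM}. Explicit iteration bounds in the strongly convex case were given by Nutini, Schmidt and Hare \cite{NSH}. Alcantara and Lee \cite{AL} use identification to accelerate projection methods on unions of convex sets, including $\mathcal C$. Without nondegeneracy, the iterates may identify only an enlarged support \cite{GRV}; a recent example and a remedy by thresholding appear in \cite{XTY}. Dai and Fletcher \cite{DF} studied alternating Barzilai--Borwein steps \cite{BB} under bound constraints and showed that projected Barzilai--Borwein methods can cycle without a line search.

The known hardness results for gradient methods are of a different kind. Finding an approximate stationary point on a bounded polytope is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS}. Online gradient descent can simulate polynomial-space computation when it is given a suitable stream of losses \cite{CRW}. Our objective is a single fixed quadratic.

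Piecewise-affine iterations with nonsymmetric matrices simulate Turing machines \cite{SS}, and their stability is undecidable \cite{BBKT}. The matrix of a gradient iteration is symmetric, and symmetry is a serious obstacle: symmetric threshold networks have periods at most two \cite{GO}. The idea of overcoming symmetry with a clock that opens one layer at a time comes from the theory of Hopfield networks. Orponen \cite{Orp} used an internal clock that runs for exponentially many steps. \v S\'ima, Orponen and Antti-Poika \cite{SOA} obtained universality from an external oscillator, which is the closest idea to ours. Here the clock is part of a convergent descent method, and the line search itself keeps it running. We know of no earlier undecidability result for a standard line-search method on a fixed quadratic objective.

\subsection{Contributions}

All results concern exact arithmetic with zero stopping tolerances.
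\begin{itemize}
\item We drop (H1) and keep (H2). For each of the three stepsize rules in Section~\ref{sec:alg}, termination is undecidable on one fixed overdetermined instance whose Hessian has its spectrum in $[1/6,3]$ (Theorem~\ref{thm:main}). The rules include the alternating Barzilai--Borwein line search of \cite{XZZ}. Hence no computable function of the starting point bounds the length of the terminating runs.
\item We keep (H1) and drop (H2). For Armijo backtracking and for two alternating stepsizes, termination under the stability trigger is again undecidable (Theorem~\ref{thm:deg}). The same example shows that it is undecidable whether gradient projection, with these rules, ever settles on an active set for a fixed strongly convex quadratic over the orthant.
\item The stepsizes in both theorems can be confined to $(1/L,(1+\delta)/L]$ for any $\delta>0$. In contrast, for periodic rational stepsizes below $1/L$ and a bounded level set, termination is decidable without (H1) or (H2) (Theorem~\ref{thm:below}).
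\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} collects notation and the results that we quote. Section~\ref{sec:alg} states the method and the stepsize rules. Section~\ref{sec:analysis} contains the construction and the proofs, and Section~\ref{sec:concl} lists open cases.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean or spectral unless marked otherwise, and $t^+:=\max\{t,0\}$ acts componentwise. We write $G:=H^\top H$. The entries of $y-\alpha\nabla\Phi(y)$ are called \emph{preactivations}. As in \cite{XZZ}, the projection $\Pi$ onto $\mathcal C$ acts on each pair by
\[
 \Pi(\xi,\xi')=(\xi^+,0)\quad\text{if }\xi^+\ge\xi'^+,
 \qquad
 \Pi(\xi,\xi')=(0,\xi'^+)\quad\text{otherwise}.
\]
The \emph{activity vector} of $y\in\mathcal C$ is $\operatorname{sgn}(u-v)$. The \emph{selected face} $F(y)$ is the product of half-axes that uses the $u_i$-axis if $v_i=0$ and the $v_i$-axis otherwise. A pair with $u_i=v_i=0$ is \emph{biactive}, and $y$ is \emph{strictly complementary} if it has no such pair.

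A point $y\in\mathcal C$ is \emph{$\alpha$-projected stationary} if it is a nearest point of $\mathcal C$ to $y-\alpha\nabla\Phi(y)$. At such a point, the partial derivative vanishes at every positive coordinate, and both partial derivatives are nonnegative at every biactive pair \cite[Proposition~2]{XZZ}.

Every function $\frac12(y-y^\dagger)^\top G(y-y^\dagger)$ with rational $y^\dagger$ and rational $G\succ0$ is a rational instance of \eqref{eq:model}. To see this, take a rational $LDL^\top$ factorization and write each pivot as a sum of four rational squares. This gives $G=H^\top H$ with $H$ rational, and we set $c=Hy^\dagger$. We therefore specify instances by their objective.

We quote two results. The first is due to Attouch, Bolte and Svaiter \cite[Section~5]{ABS}.

\begin{lemma}\label{lem:abs}
Let $X$ be a closed semialgebraic set, and let $\psi$ be a convex quadratic whose gradient is $L$-Lipschitz. Suppose that $x^{k+1}$ is a nearest point of $X$ to $x^k-\alpha_k\nabla\psi(x^k)$, with the $\alpha_k$ in a compact subinterval of $(0,1/L)$. If $\{x^k\}$ is bounded, then it converges.
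\end{lemma}

The second is a homogeneous form of the theorem of Siegelmann and Sontag. Fix a universal Turing machine $\mathcal U$.

\begin{lemma}\label{lem:relu}
There are a matrix $T\in\mathbb Q^{D\times D}$, an index $j$, and a computable map from words $\mathsf w$ to nonzero nonnegative vectors $\xi_{\mathsf w}\in\mathbb Q^D$ with the following property. The orbit of $\xi_{\mathsf w}$ under $\xi\mapsto(T\xi)^+$ has a positive $j$th coordinate at some time if and only if $\mathcal U$ halts on $\mathsf w$.
\end{lemma}

\begin{proof}
Let $\operatorname{sat}(t):=t^+-(t-1)^+$. By \cite{SS}, there is a rational iteration $p\mapsto\operatorname{sat}(Np+d)$, with a computable initial state $p_{\mathsf w}\ge0$, in which a designated coordinate stays zero if $\mathcal U$ does not halt on $\mathsf w$ and reaches $1$ if it does. Represent $p$ as $p'-p''$ and use the map
\[
 (p',p'',t)\mapsto\bigl((N(p'-p'')+td)^+,\ (N(p'-p'')+td-t\mathbf 1)^+,\ t^+\bigr),
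\]
started at $(p_{\mathsf w},0,1)$. Let $j$ be the designated coordinate of $p'$.
\end{proof}

\section{Algorithmic Framework}\label{sec:alg}

We study Algorithm~1 of \cite{XZZ} with exact refinement. It has parameters $q\ge1$ and $\tau\ge0$, with $\tau$ rational.

\medskip\noindent\textbf{Algorithm 1.} Given $y^0\in\mathcal C$, repeat for $k=0,1,2,\dots$
\begin{enumerate}
\item Choose $\alpha_k>0$ and compute $\bar y^{k+1}=\Pi(y^k-\alpha_k\nabla\Phi(y^k))$.
\item Trigger a refinement if $\|H\bar y^{k+1}-c\|\le\tau\max\{1,\|c\|\}$, or if the last $q$ steps left the activity vector unchanged.
\item If a refinement is triggered and $F(\bar y^{k+1})$ meets $\mathcal S$, let $y^{k+1}$ be a point of the intersection. Otherwise set $y^{k+1}=\bar y^{k+1}$.
\end{enumerate}
The algorithm \emph{terminates} if some iterate lies in $\mathcal S$. Until then, its iterates are those of the unrefined projected-gradient method. When $G\succ0$, step~3 is one linear solve followed by a sign check.

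Fix a rational $\sigma\in(0,1/20]$; the default in \cite{XZZ} is $10^{-4}$. A stepsize $\alpha$ \emph{passes} at $y$ if $\bar y=\Pi(y-\alpha\nabla\Phi(y))$ satisfies the Armijo test
\begin{equation}\label{eq:armijo}
 \Phi(\bar y)\le\Phi(y)-\frac\sigma\alpha\|\bar y-y\|^2 .
\end{equation}
Every $\alpha\le(1-2\sigma)/L$ passes, by the descent estimate in \cite[Lemma~1]{XZZ}. We consider three rules.
\begin{itemize}
\item[(A)] \emph{Armijo backtracking.} The step $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ that passes.
\item[(B)] \emph{Alternating Barzilai--Borwein steps.} With $s=y^k-y^{k-1}$, set
\[
 \alpha^{\rm BB1}=\frac{s^\top s}{s^\top Gs},\qquad
 \alpha^{\rm BB2}=\frac{s^\top Gs}{\|Gs\|^2}.
\]
The trial step is $1$ if $k=0$ or $s=0$. Otherwise it is $\alpha^{\rm BB2}$ for odd $k$ and $\alpha^{\rm BB1}$ for even $k$. It is halved until it passes.
\item[(C)] \emph{Two short steps.} For a given $\delta>0$, two prescribed rational stepsizes in $(1/L,(1+\delta)/L]$ are used alternately, without a line search.
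\end{itemize}
Both Barzilai--Borwein values are at least $1/L$. Thus, contrary to a comment in \cite[Section~5.1]{XZZ}, the steps accepted under (B) need not be bounded by $1/L$.

\section{Termination Analysis}\label{sec:analysis}

We first build a symmetric network that iterates the map of Lemma~\ref{lem:relu} whenever long and short steps alternate. We then add five variables that make the line search produce this alternation. Finally, we connect the output of the network to termination.

For rules (A) and (B), set $\beta:=1/2$ and $\varepsilon:=1/20$. For rule (C), choose a rational $0<\varepsilon\le\min\{1/40,\delta/3\}$, set $\beta:=1/(1+2\varepsilon)$, and use $\alpha_k=1$ for even $k$ and $\alpha_k=\beta$ for odd $k$. In all cases
\[
 \lambda:=1-\beta(1+\varepsilon)>0,\qquad
 \varepsilon\lambda<\tfrac1{40},\qquad
 \gamma:=\frac\beta\lambda>\frac{\beta}{1-\beta}.
\]
We then choose positive rationals $\eta$ small, $R$ large and $\zeta$ small, in this order. Constants in $O(\cdot)$ depend only on $T$, $\beta$ and $\varepsilon$.

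\subsection{A clock driven by alternating stepsizes}

The \emph{core} $x_c$ consists of an oscillator $\omega$, four gates $o_\ell$, four layers $z_\ell\in\mathbb R^D$, a flag $f$ and a brake $h$. Here $\ell\in\mathbb Z_4$. Its Hessian is $\Gamma_c=\operatorname{diag}(d)-E$. The diagonal entry is $1+\varepsilon$ for $\omega$, is $\Lambda:=1/\beta+\eta$ for all gates and layer coordinates, and is $3/4$ for $f$ and $h$. The nonzero couplings in the symmetric matrix $E$ are as follows.
\[
\begin{array}{ll}
 E(\omega,o_0)=\eta,\quad E(\omega,o_2)=-\eta, & E(o_0,o_1)=E(o_2,o_3)=\eta,\\[1mm]
 E(z_{\ell+1},z_\ell)=\eta^2T, & E(o_\ell,z_{r,i})=-\eta^2\quad(r\ne\ell,\ \text{all }i),\\[1mm]
 E(f,z_{\ell,j})=\eta^3,\quad E(f,h)=\eta, & E(h,o_\ell)=E(h,z_{\ell,i})=-\eta\quad(\text{all }i).
\end{array}
\]
Thus a positive gate $o_\ell$ suppresses every layer except $z_\ell$.

For rules (A) and (B), we add a \emph{pacer} $w\in\mathbb R^5$, which is not coupled to the core. Its Hessian $\Gamma_p$ is defined by
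\[
 w^\top\Gamma_pw=\tfrac12w_1^2+\tfrac52(w_2^2+w_3^2+w_4^2+w_5^2)+w_1(w_3+w_4+w_5).
\]
Its eigenvalues are $5/2$ and $(3\pm\sqrt7)/2$, all in $(1/6,3)$. For rule (C), there is no pacer.

Let $x$ collect the core and the pacer, let $\Gamma$ be the block-diagonal Hessian, and put $\Psi(x):=\frac12x^\top\Gamma x$. The coordinates $\omega,w_1,w_2$ are called \emph{shifted}, and the others are called \emph{rectified}. Let $\bar u$ and $\bar v$ be the indicator vectors of these two groups. Gradient projection for $\Psi$ subject to $\bar u+x\ge0$ is the map
\begin{equation}\label{eq:net}
 x\mapsto x':=(\bar u+x-\alpha\Gamma x)^+-\bar u .
\end{equation}
A rectified coordinate is replaced by the positive part of its preactivation $(x-\alpha\Gamma x)_i$. Along our runs of \eqref{eq:net}, the shifted coordinates stay above $-1$ and are updated linearly.

\begin{definition}
The core is \emph{in phase} $\ell$ if the following hold.
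\begin{enumerate}
\item[(i)] $0<|\omega|\le1/2$, with $\omega>0$ for $\ell\in\{3,0\}$ and $\omega<0$ for $\ell\in\{1,2\}$.
\item[(ii)] The brake, all gates except $o_\ell$, and all layers except $z_{\ell-1}$ vanish. Moreover, $\|z_{\ell-1}\|_1\le\eta^3|\omega|$.
\item[(iii)] If $\ell$ is even, then $\bigl|o_\ell-\gamma\eta|\omega|\bigr|\le\eta^{3/2}|\omega|$. If $\ell$ is odd, then $o_\ell$ is within a factor two of $\gamma\eta^2|\omega|/\varepsilon$.
\end{enumerate}
\end{definition}

The next lemma shows that a symmetric matrix can move information around the four layers in one direction.

\begin{lemma}\label{lem:clock}
Let the core be in phase $\ell$, with $f\le\eta^3|\omega|$. Suppose that $1-\eta^2\le\alpha\le1$ if $\ell$ is even, and $|\alpha-\beta|\le\eta^2$ if $\ell$ is odd. Then the step \eqref{eq:net} puts the core in phase $\ell+1$, and
\begin{equation}\label{eq:advance}
 z_\ell'=\alpha\eta^2(Tz_{\ell-1}+\eta fe_j)^+,\qquad
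 f'=(1-\tfrac34\alpha)f+\alpha\eta^3z_{\ell-1,j}.
\end{equation}
Moreover, $\omega'=(-\varepsilon+O(\eta^2))\omega$ for even $\ell$, and $\omega'=(\lambda+O(\eta^2))\omega$ for odd $\ell$.
\end{lemma}

\begin{proof}
Changing the sign of $\omega$ and adding $2$ to all phase indices preserves $\Gamma_c$. It therefore suffices to treat $\ell=3$ and $\ell=0$, where $\omega>0$. In both cases $1-\alpha\Lambda<0$, so the diagonal term of a gate or layer coordinate is nonpositive.

Let $\ell=3$. Since $o_0=o_2=0$, we have $\omega'=(1-\alpha(1+\varepsilon))\omega=(\lambda+O(\eta^2))\omega$. Next,
\[
 o_0'=\alpha(\eta\omega-\eta^2\|z_2\|_1)=(\gamma+O(\eta^2))\eta\omega'.
\]
The gates $o_1$ and $o_3$ receive no positive input. The preactivation of $o_2$ is $\alpha\eta(o_3-\omega)<0$. Thus (i) and (iii) hold for phase $0$, and $o_0$ is the only positive gate.

Let $\ell=0$. Then $\omega'=(1-\alpha(1+\varepsilon))\omega+\alpha\eta o_0=(-\varepsilon+O(\eta^2))\omega$. The preactivation of $o_0$ is at most
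\[
 (1-\alpha\Lambda)o_0+\alpha\eta\omega
 =\Bigl(1-\gamma\frac{1-\beta}{\beta}+O(\sqrt\eta)\Bigr)\eta\omega<0 .
\]
The gates $o_2$ and $o_3$ receive no positive input, while
\[
 o_1'=\alpha(\eta o_0-\eta^2\|z_3\|_1)=(1+O(\sqrt\eta))\,\gamma\eta^2|\omega'|/\varepsilon .
\]
Thus (i) and (iii) hold for phase $1$, and $o_1$ is the only positive gate.

In both cases $o_\ell\ge\gamma\eta^2|\omega|/2$. A coordinate of a layer $z_r$ with $r\ne\ell$ receives the input $-\alpha\eta^2o_\ell$, and all its positive inputs total $O(\eta^5)|\omega|$. It therefore becomes zero. No gate suppresses $z_\ell$, and $z_\ell=z_{\ell+1}=0$, which gives the first formula in \eqref{eq:advance}. In particular, $\|z_\ell'\|_1=O(\eta^5)|\omega|\le\eta^3|\omega'|$. The preactivation of the brake is at most $\alpha\eta(f-o_\ell)<0$. The formula for $f'$ is read off from $E$.
\end{proof}

For a word $\mathsf w$, we start the core in phase $0$ with
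\begin{equation}\label{eq:start}
 \omega=\zeta,\qquad o_0=\gamma\eta\zeta,\qquad z_3=\eta^3\zeta\,\xi_{\mathsf w}/\|\xi_{\mathsf w}\|_1,
\end{equation}
and with all other core coordinates zero. While $f=0$, formula \eqref{eq:advance} reproduces the orbit of Lemma~\ref{lem:relu} up to positive factors. Hence, under stepsizes that satisfy Lemma~\ref{lem:clock}, \emph{the flag becomes positive if and only if $\mathcal U$ halts on $\mathsf w$}.

\subsection{Alternation produced by the line search}

We start the pacer at
\begin{equation}\label{eq:startw}
 w=(\tfrac12,\tfrac1{10},0,0,0)\ \text{ for rule (A)},\qquad
 w=(\tfrac12,0,0,0,0)\ \text{ for rule (B)}.
\end{equation}
The partial derivatives in $w_3,w_4,w_5$ equal $w_1/2>0$, so these coordinates stay zero. For $\alpha\le1$,
\[
 w_1'=(1-\tfrac12\alpha)w_1,\qquad w_2'=(1-\tfrac52\alpha)w_2 .
\]
The pacer will be much larger than the core, so it decides the outcome of the Armijo test.

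\begin{lemma}\label{lem:pacer}
Let $0<w_1\le1/2$, $w_3=w_4=w_5=0$ and $\|x_c\|\le\eta w_1$. Apply the test \eqref{eq:armijo} to $\Psi$ and the step \eqref{eq:net}.
\begin{enumerate}
\item[(i)] If $w_2=w_1/5$, then $\alpha=1$ passes and gives $w_2'=-3w_1'/5$.
\item[(ii)] If $w_2=-3w_1/5$, then $\alpha=1$ fails, while $\alpha=1/2$ passes and gives $w_2'=w_1'/5$.
\item[(iii)] If $w_2=0$, then every $\alpha\in[1/3,1]$ passes.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g_1=w_1/2$ and $g_2=5w_2/2$. The decrease of $\Psi$, minus the decrease required by the test, equals
\[
 \alpha\bigl[(1-\tfrac14\alpha-\sigma)g_1^2+(1-\tfrac54\alpha-\sigma)g_2^2\bigr]+O(\eta^2)g_1^2 .
\]
In (i), $g_2=g_1$, and the bracket at $\alpha=1$ is $(\frac12-2\sigma)g_1^2$. In (ii), $g_2=-3g_1$. The bracket is then at most $-\frac32g_1^2$ at $\alpha=1$, and it equals $(\frac{17}4-10\sigma)g_1^2$ at $\alpha=\frac12$. In (iii), the bracket is at least $(\frac34-\sigma)g_1^2$. The new ratios follow from the update of $w$.
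\end{proof}

Thus rule (A) alternates between $1$ and $1/2$ as long as the core stays small. Two consecutive steps multiply $w_1$ by $3/8$. The role of $w_3,w_4,w_5$ is to separate the two Barzilai--Borwein values: a step in the direction of $w_1$ has $\alpha^{\rm BB1}=2$ and $\alpha^{\rm BB2}=1/2$.

\subsection{Undecidability with a strictly complementary solution}

We give each coordinate of $x$ a complementary pair $(u_i,v_i)$, with $x=u-\bar u$. We also add an \emph{exit pair} $(u_*,v_*)$. Let $a:=1$ for rules (A) and (B), and $a:=2$ for rule (C). With $t:=v_*/(aR)$, define
\begin{equation}\label{eq:instance}
 \Phi:=\Psi(x)+\tfrac14\|v-t\bar v\|^2+\eta f\,(v_f-t)
 +\tfrac14\bigl(u_*-R(1-t)\bigr)^2+\tfrac12aR^2(1-t)^2 .
\end{equation}
Here $v_f$ is the partner of the flag. Up to an error of norm $O(\eta+1/R)$, the Hessian $G$ is block diagonal. Its blocks are $\operatorname{diag}(d)$, the pacer block $\Gamma_p$ if present, $\frac12I$ on $v$, and the exit block
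\[
 \begin{bmatrix}1/2&1/2\\1/2&3/2\end{bmatrix}\quad(a=1),
 \qquad
 \begin{bmatrix}1/2&1/4\\1/4&5/8\end{bmatrix}\quad(a=2).
\]
The eigenvalues of the exit block are $1\pm\sqrt2/2$ and $(9\pm\sqrt{17})/16$, respectively. Hence the spectrum of $G$ lies in $[1/6,3]$. For rule (C), we have $1/\beta<\Lambda\le L\le1+3\varepsilon$, so both stepsizes lie in $(1/L,(1+\delta)/L]$.

The only zero of $\Phi$ is the strictly complementary point $y^\dagger$ given by
\[
 u=\bar u,\qquad v=\bar v,\qquad(u_*,v_*)=(0,aR).
\]
The first three terms of \eqref{eq:instance} form a positive definite quadratic form in $(x,v-t\bar v)$. Consequently,
\begin{equation}\label{eq:level}
 \Phi\ge\Phi^\circ:=\tfrac12aR^2\qquad\text{whenever }v_*=0 .
\end{equation}
The following lemma shows that no spurious stationary point lies below this level.

\begin{lemma}\label{lem:landscape}
If $y\in\mathcal C$ is $\alpha$-projected stationary for some $\alpha\in[1/7,6]$ and $\Phi(y)<\Phi^\circ$, then $y=y^\dagger$.
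\end{lemma}

\begin{proof}
By \eqref{eq:level}, $v_*>0$ and $u_*=0$. Hence $\partial\Phi/\partial t=0$, that is,
\[
 (a+\tfrac12)R^2(1-t)=-\tfrac12\bar v^\top(v-t\bar v)-\eta f .
\]
The right-hand side is $O(R)$ because $\Phi(y)<\Phi^\circ$. Thus $t\in[1/2,2]$.

For a shifted index $i$, we have $\partial\Phi/\partial v_i=v_i/2$, so $v_i=0$. We claim that $x_i\,\partial\Phi/\partial u_i\le0$ for every $i$. If $u_i>0$, the derivative vanishes. If $u_i=0$ and $i$ is rectified, then $x_i=0$. If $u_i=0$ and $i$ is shifted, then $x_i=-1$ and the pair is biactive, so the derivative is nonnegative. Summing over $i$ and using $fv_f=0$ gives $x^\top\Gamma x\le\eta tf$. Hence $\|x\|\le12\eta$, and $u_i>0$ for every shifted $i$.

Suppose that $v_i=0$ for a rectified $i$. The preactivation of $v_i$ is at least $\alpha(t/2-\eta f)\ge1/30$, whereas that of $u_i$ is $O(\eta)$. Every nearest point of $\mathcal C$ then has $v_i>0$, which contradicts stationarity. So $y$ has the same positive coordinates as $y^\dagger$, and the gradient vanishes on those coordinates. Strict convexity gives $y=y^\dagger$.
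\end{proof}

Rule (C) has no line search, but it is still a descent method on this instance.

\begin{lemma}\label{lem:descent}
On the instance for rule (C), every $\alpha\in(0,1]$ passes at every $y\in\mathcal C$.
\end{lemma}

\begin{proof}
Let $(p_1,p_2)$ be the displacement of one pair, and let $(g_1,g_2)$ be its gradient. We claim that
\[
 \alpha(g_1p_1+g_2p_2)\le-(p_1^2+p_2^2-|p_1p_2|).
\]
If the pair stays on one half-axis, this is the projection inequality for that half-axis. If it moves from $(r,0)$ to $(0,r')$ with $r,r'>0$, then $r'=-\alpha g_2$ and $r-\alpha g_1\le r'$, which gives the claim. The reverse move is symmetric.

The matrix $G$ is dominated by the diagonal matrix with entries $(1.1,0.6)$ on each ordinary pair and $(0.9,0.9)$ on the exit pair. Since $\alpha\le1$, an ordinary pair contributes at least
\[
 \alpha^{-1}(0.45p_1^2+0.7p_2^2-|p_1p_2|)
\]
to the resulting lower bound on $\Phi(y)-\Phi(\bar y)$. The exit pair contributes at least $\alpha^{-1}(0.55p_1^2+0.55p_2^2-|p_1p_2|)$. Both expressions are at least $(p_1^2+p_2^2)/(20\alpha)$.
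\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider rule (A), rule (B), or rule (C) with any $\delta>0$. There is a rational instance of \eqref{eq:model}, together with a pair of stepsizes in case (C), with the following properties.
\begin{enumerate}
\item[(i)] The spectrum of $H^\top H$ lies in $[1/6,3]$, and $\mathcal S$ consists of one strictly complementary point.
\item[(ii)] Every step satisfies the Armijo test \eqref{eq:armijo}.
\item[(iii)] There is a computable map from words $\mathsf w$ to rational points $y^0(\mathsf w)$ in a bounded subset of $\mathcal C$ such that, for all $q\ge1$ and $\tau\ge0$, Algorithm~1 started at $y^0(\mathsf w)$ terminates if and only if $\mathcal U$ halts on $\mathsf w$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use \eqref{eq:instance}. Part (i) was shown above, and part (ii) follows from the line search or from Lemma~\ref{lem:descent}. Call a point \emph{waiting} if $v=0$ and $(u_*,v_*)=(R,0)$. Let $y^0(\mathsf w)$ be the waiting point whose $x$ is given by \eqref{eq:start} and \eqref{eq:startw}.

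\emph{Step 1: trial steps from a waiting point.} At a waiting point,
\[
 \Phi=\Phi^\circ+\Psi(x),\quad
 \nabla_u\Phi=\Gamma x,\quad
 \nabla_v\Phi\ge0,\quad
 \frac{\partial\Phi}{\partial u_*}=0,\quad
 \frac{\partial\Phi}{\partial v_*}=-R-\frac{\eta f}{aR}.
\]
A trial step therefore updates $x$ by \eqref{eq:net} and keeps $v=0$. The exit pair moves to the $v_*$-axis exactly when
\begin{equation}\label{eq:switch}
 \alpha\Bigl(1+\frac{\eta f}{aR^2}\Bigr)>1 .
\end{equation}
If \eqref{eq:switch} fails, the trial point is again waiting, and the Armijo test for $\Phi$ is the test for $\Psi$.

Suppose that \eqref{eq:switch} holds, $\|x\|\le1$ and $\alpha\le2$. The trial point has $t=\alpha/a+O(R^{-2})$, and its objective value is
\[
 (\tfrac14+\tfrac12a)(1-\alpha/a)^2R^2+O(1).
\]
For $\alpha\in[1-\eta^2,1]$, this lies below $\Phi^\circ$ by at least $R^2/3$. The squared displacement is at most $2R^2+O(1)$, so the step passes. We call such a step an \emph{exit}. For $a=1$ and $\alpha\in[2-\eta^2,2]$, the value is $(\frac34+O(\eta^2))R^2+O(1)$. This exceeds the current value $\frac12R^2+O(1)$, so the step fails.

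\emph{Step 2: the run before an exit.} We prove by induction that, as long as no exit has occurred, $y^k$ is waiting, its core is in phase $k\bmod4$, and $r_k:=f^k/|\omega^k|\le\eta^3$. We also prove that the accepted step is either an exit or satisfies
\begin{equation}\label{eq:steps}
 1-O(\zeta|\omega^k|)\le\alpha_k\le1\quad(k\text{ even}),\qquad
 |\alpha_k-\beta|=O(\zeta|\omega^k|)\quad(k\text{ odd}).
\end{equation}

Assume these statements for all earlier steps. By Lemma~\ref{lem:clock}, two steps multiply $|\omega|$ by less than $1/40$. When there is a pacer, they multiply $w_1^2$ by $(3/8)^2+O(\eta^2)>1/8$. Therefore
\begin{equation}\label{eq:small}
 \|x_c^k\|=O(|\omega^k|),\qquad|\omega^k|=O(\zeta)(w_1^k)^2 ,
\end{equation}
and Lemma~\ref{lem:pacer} applies.

For rule (C), \eqref{eq:steps} holds by definition. For rule (A), if $f^k>0$, the first trial $\alpha=1$ is an exit. If $f^k=0$, condition \eqref{eq:switch} fails for all trials, and Lemma~\ref{lem:pacer}(i)--(ii) gives $\alpha_k=1$ for even $k$ and $\alpha_k=1/2$ for odd $k$.

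For rule (B), the first step is $\alpha_0=1$ by Lemma~\ref{lem:pacer}(iii). For $k\ge1$, the vector $s=y^k-y^{k-1}$ has the component $s_1=-\alpha_{k-1}w_1^{k-1}/2$ on $w_1$, a component $s_c$ on the core, and no other nonzero component. By \eqref{eq:small} and Lemma~\ref{lem:clock}, $\|s_c\|^2/s_1^2=O(\zeta|\omega^k|)$. Moreover,
\[
 s^\top Gs=\tfrac12s_1^2+s_c^\top\Gamma_cs_c,\qquad
 \|Gs\|^2=s_1^2+O(\|s_c\|^2),\qquad
 \Gamma_c\succeq\tfrac12I .
\]
It follows that
\[
 2-O(\zeta|\omega^k|)\le\alpha^{\rm BB1}\le2,\qquad
 \alpha^{\rm BB2}=\tfrac12+O(\zeta|\omega^k|).
\]
For odd $k$, the trial $\alpha^{\rm BB2}$ violates \eqref{eq:switch} and passes by Lemma~\ref{lem:pacer}(iii). For even $k$, the trial $\alpha^{\rm BB1}$ satisfies \eqref{eq:switch} and fails by Step~1. Its half is either an exit or passes by Lemma~\ref{lem:pacer}(iii). This proves \eqref{eq:steps}. If the step is not an exit, Lemma~\ref{lem:clock} gives the next phase.

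It remains to bound $r_{k+1}$. Formula \eqref{eq:advance} gives $r_{k+1}=O(r_k+\eta^6)$. We choose $\zeta$ to be a sufficiently small multiple of $\eta^6/R^2$. Then \eqref{eq:switch} and \eqref{eq:steps} show that
\begin{equation}\label{eq:fire}
 \text{an exit occurs at any even $k$ with }r_k\ge\eta^5 .
\end{equation}
Before an exit, we therefore have $r_k=O(\eta^5)\le\eta^3$ at all times. This completes the induction.

\emph{Step 3: the machine does not halt.} In this case the flag stays zero. Condition \eqref{eq:switch} then fails for all $\alpha\le1$, so there is no exit. Every selected face uses the $u_*$-axis and misses $y^\dagger$. Algorithm~1 never terminates, whatever the trigger parameters.

\emph{Step 4: the machine halts.} If there were no exit, the flag would become positive. By \eqref{eq:advance}, two steps then multiply $f$ by at least $1/16$, while they multiply $|\omega|$ by less than $1/40$. So $r_k$ would at least double every two steps, contradicting \eqref{eq:fire}. Hence an exit occurs, and afterwards $\Phi$ stays below $\Phi^\circ-R^2/3$.

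Suppose that the algorithm does not terminate. All trial steps lie in $[1/3,6]$, and every $\alpha\le0.3$ passes. So all accepted steps lie in $[1/7,6]$. By \eqref{eq:armijo}, the iterates are bounded and $y^{k+1}-y^k\to0$. The nearest-point map has a closed graph, so every accumulation point is $\alpha$-projected stationary for some $\alpha\in[1/7,6]$. Lemma~\ref{lem:landscape} gives $y^k\to y^\dagger$. By strict complementarity, the activity vector is eventually that of $y^\dagger$. A refinement is then triggered and returns $y^\dagger$, which is a contradiction.
\end{proof}

\begin{corollary}\label{cor:nobound}
On each instance of Theorem~\ref{thm:main}, no total computable function of the rational starting point bounds the number of iterations of all terminating runs.
\end{corollary}

\begin{proof}
The iterates are rational and computable. Running the algorithm up to such a bound would decide whether $\mathcal U$ halts.
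\end{proof}

The conditioning, the distance from the solution to the wrong faces, and an upper bound on $\Phi(y^0)$ are all fixed in this family. The modulus $\mu_C$ of \cite{XZZ} is at least $1/\sqrt{12}$. None of these quantities can therefore replace (H1) in a termination bound for the three rules.

\begin{remark}
The theorem is not sensitive to the following implementation choices in \cite[Section~5.1]{XZZ}.
\begin{enumerate}
\item[(i)] Truncating the trial steps to $[10^{-12},10^{12}]$ has no effect.
\item[(ii)] If the two Barzilai--Borwein formulas are used in the opposite order, replace $\Phi$ by $\Phi/2$ and start the core in phase $3$. The initial trial $1$ then acts as the short step, and the condition number is unchanged.
\item[(iii)] The implemented refinement solves a least-squares problem on the span of the selected face, damps the result, and requires the residual to shrink by a factor $0.8$. At a waiting point, every such candidate has $(u_*,v_*)=(R,0)$, because $u_*$ is coupled only to $v_*$. It is rejected by \eqref{eq:level}. After an exit, accepted refinements only decrease $\Phi$, so Step~4 still applies.
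\end{enumerate}
\end{remark}

\subsection{Undecidability without spurious stationary points}

We now remove the exit pair and use
\begin{equation}\label{eq:instance2}
 \Phi(u,v):=\Psi(u-\bar u)+\tfrac14\|v\|^2 .
\end{equation}
The unique solution $(\bar u,0)$ is biactive at every rectified pair. The flag now stops the clock through the brake.

\begin{theorem}\label{thm:deg}
Consider rule (A), or rule (C) with any $\delta>0$. The rational instance \eqref{eq:instance2} satisfies (H1), and the spectrum of its Hessian lies in $[1/6,3]$. Start from $v=0$, with $x$ given by \eqref{eq:start} and, for rule (A), by \eqref{eq:startw}.
\begin{enumerate}
\item[(i)] If $\mathcal U$ does not halt on $\mathsf w$, the activity vector of the unrefined iteration changes at every step.
\item[(ii)] If $\mathcal U$ halts on $\mathsf w$, that activity vector is eventually constant.
\end{enumerate}
Consequently, for $\tau=0$ and every $q\ge1$, Algorithm~1 terminates if and only if $\mathcal U$ halts on $\mathsf w$.
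\end{theorem}

\begin{proof}
The spectral bound holds as before, and so does the bound on $L$ for rule (C). At a projected stationary point, $v=0$, since a positive $v_i$ has a nonzero partial derivative. The summation in Lemma~\ref{lem:landscape} then gives $x^\top\Gamma x\le0$. This proves (H1).

Along the run, $v$ stays zero and $x$ follows \eqref{eq:net}. For any state of the core, a step gives
\[
 |x_i'|\le|1-\alpha d_i|\,|x_i|+O(\eta)\|x_c\| .
\]
The product $|1-d_i|\,|1-\beta d_i|$ is at most $\varepsilon$ for $\omega$, is $O(\eta)$ for gates and layers, and is at most $5/32$ for $f$ and $h$. A long step and a short step therefore shrink $\|x_c\|$ by a factor of at most $1/5$. Since $1/5<3/8$, Lemma~\ref{lem:pacer} applies at all times under rule (A). Under either rule, the stepsizes are thus $1,\beta,1,\beta,\dots$ forever.

If $\mathcal U$ does not halt, Lemma~\ref{lem:clock} applies forever, and the positive gate changes at every step. This proves (i).

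If $\mathcal U$ halts, the flag becomes positive. All its inputs are nonnegative, so from then on $f^{k+1}\ge f^k/4$. Let $p$ collect the oscillator, the gates and the layers. The brake can only lower the gates and layers, and the flag enters them with weight at most $\eta^3$. The preceding estimate therefore gives
\[
 \|p^{k+2}\|\le(\varepsilon+O(\eta))\|p^k\|+O(\eta^3)(f^k+f^{k+1}).
\]
Divide by $f^{k+2}$ and use $16\varepsilon\le4/5$. We obtain $\|p^k\|=O(\eta^3)f^k$ for all large $k$. For these $k$,
\[
 h^{k+1}\ge\tfrac14h^k+\tfrac12\beta\eta f^k,\qquad
 f^{k+1}\le2f^k+\eta h^k,
\]
and hence $h^{k+1}\ge\frac14\beta\eta f^{k+1}$. For all large $k$, every gate and layer coordinate thus has preactivation at most
\[
 O(\eta^3)f^k-\tfrac14\beta^2\eta^2f^k<0 .
\]
Eventually the positive entries of $u$ are exactly the shifted ones, $f$ and $h$. This proves (ii).

In case (i), the residual is never zero and the stability trigger never fires. In case (ii), the trigger fires. Every selected face along the run is $\{u\ge0,\ v=0\}$, which contains the solution.
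\end{proof}

\begin{remark}
The $u$-iterates in Theorem~\ref{thm:deg} are those of ordinary gradient projection for the strongly convex problem $\min_{u\ge0}\Psi(u-\bar u)$. It is therefore undecidable whether gradient projection with rule (A) or (C) ever settles on an active set, even for one fixed nonnegative least-squares problem.
\end{remark}

\subsection{Stepsizes below $1/L$}

The clock needs a step that reverses the sign of the oscillator. The last theorem shows that no other construction can work with periodic steps below $1/L$.

\begin{theorem}\label{thm:below}
Suppose that $\{y\in\mathcal C:\Phi(y)\le\Phi(y^0)\}$ is bounded and that the stepsizes lie in a compact subinterval of $(0,1/L)$. Then the activity vector of the unrefined iteration is eventually constant. If, in addition, the data and $y^0$ are rational and the stepsizes form a given periodic rational sequence, then termination of Algorithm~1 is decidable.
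\end{theorem}

\begin{proof}
The iterates are bounded by descent. We prove the first assertion for every bounded projected-gradient sequence of a convex quadratic with Hessian $G$, $\|G\|\le L$, over a cone $K$ that is a product of lines, half-lines and planar complementarity sets. Call the coordinates in the last two types of factor \emph{constrained}. We show that the set of positive constrained coordinates is eventually constant, by induction on their number.

If a constrained coordinate is eventually always positive, replace its factor by a line and delete its partner, if any. If it is eventually always zero, delete it, and let its partner, if any, range over a half-line. In either case, a tail of the sequence is a projected-gradient sequence with fewer constrained coordinates, and the induction applies. Assume from now on that there are constrained coordinates and that neither case occurs.

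Let $V$ be the subspace on which all constrained coordinates vanish. We use the following observation. Suppose that $x^k\to x$ and $g^k\to g$, that $x^k$ has the same positive constrained coordinates as $y^k$, and that $\rho_kx^{k+1}$ is a nearest point of $K$ to $x^k-\alpha_kg^k$, with $0<\rho_k\le1$. Then $x,g\in V$. Indeed, a positive constrained coordinate of $x$ would be eventually positive, so $x\in V$. If $g_i>0$ at a constrained coordinate, that coordinate would be eventually zero. If $g_i<0$, the factor containing $i$ would stay bounded away from zero, contradicting $x\in V$.

By Lemma~\ref{lem:abs}, $y^k$ converges to some $y^*$. The observation shows that $y^*$ and the gradient at $y^*$ lie in $V$. The unconstrained entries of that gradient vanish as well, because $y^{k+1}-y^k\to0$. Since $K+V=K$, the differences $z^k=y^k-y^*$ satisfy
\[
 z^{k+1}\text{ is a nearest point of $K$ to }(I-\alpha_kG)z^k .
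\]

Let $U$ be the span of the eigenvectors of $G$ that lie in $V$. Both $U$ and $U^\perp$ are invariant under $G$. Projection onto $K$ commutes with translations in $U$ and changes only constrained coordinates. We may therefore replace $z^k$ by its component in $U^\perp$, without changing the recursion or the constrained coordinates. Then $z^k\ne0$ for all $k$, since otherwise all constrained coordinates would be eventually zero.

Put $x^k=z^k/\|z^k\|$. If a nearest point of a closed cone to a vector is nonzero, its normalization maximizes the inner product with that vector over the unit vectors of the cone. Hence $\{x^k\}$ is a projected-gradient sequence for $\frac12x^\top Gx$ over the unit vectors of $K$. By Lemma~\ref{lem:abs}, it converges to a unit vector $x\in U^\perp$. The observation, with $\rho_k=\|z^{k+1}\|/\|z^k\|\le1$, gives $x,Gx\in V$. Along a subsequence on which $\rho_k\to\rho$ and $\alpha_k\to\alpha$, the recursion on the unconstrained coordinates now gives $\rho x=x-\alpha Gx$. Thus $x$ is an eigenvector in $V$, so $x\in U\cap U^\perp$. This contradiction proves the first assertion.

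For the second assertion, we first test whether the support $J$ of a given iterate is permanent. While the support is $J$, the iteration is affine. Its matrices $I-\alpha_kG_{JJ}$ commute and have eigenvalues in $(0,1]$, and any least-squares solution on $J$ is a common fixed point. Along each residue class of the period, every preactivation of this affine iteration has the form $\sum_ic_i\mu_i^k$, with computable real algebraic $c_i$ and $\mu_i>0$. The same holds for differences of preactivations. Such a sum is identically zero or has the sign of its dominant term beyond a computable index. The support is determined by these signs, so permanence is decidable.

Now simulate Algorithm~1 and apply this test at each iteration. By the first assertion, either the algorithm terminates or a permanent support is detected. In the latter case, a refinement is triggered within $q$ further steps. If it fails, the permanent face misses $\mathcal S$, and the algorithm never terminates.
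\end{proof}

\section{Concluding Remarks}\label{sec:concl}

Sufficient decrease and good conditioning do not give a computable termination bound for projected gradient with face refinement. For Armijo backtracking and for two alternating steps just above $1/L$, neither (H1) nor, under the stability trigger, (H2) can be dropped. For the alternating Barzilai--Borwein line search, (H1) cannot be dropped. With periodic steps below $1/L$ and a bounded level set, termination remains decidable without either hypothesis.

These are statements about the method. Our instances have full column rank and can be solved by the normal equations, and a positive step tolerance would stop the runs early. We do not know whether the same results hold for square systems, or whether Theorem~\ref{thm:deg} holds for rule (B).

\end{document}
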